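# When Does the Cloning Stop? The Price of a Fixed Imitation Weight in Stitch-Imitate-Optimize

Claude

*Autonomous unpublished manuscript*

## Abstract

If a student clones only the experts that a return-maximizing selector picks, does the cloning end once the student is better than they are? This is the premise of Stitch-Imitate-Optimize (SIO; Snyder et al., 2026). SIO is run with a fixed cloning weight $\beta$, but its student guarantee anneals that weight by hand. We analyze population SIO with fixed $\beta$ and a small constant step size, in every finite discounted MDP and for any $K$ experts. The student's value always converges, and its total regret to the best stitching of the experts is bounded. However, the cloning need not stop. A student that outperforms a deterministic expert at every iteration can still converge to that expert. We show that the worst-case limiting loss is $\beta K|\mathcal A|$, with an asymptotically exact constant. The loss disappears, for every $\beta$, if each expert gives positive probability to an optimal action. When the experts share such an action at each state, the regret is $O(\sqrt T)$, and this rate is tight. The analysis rests on one potential: the worst odds against the student that future rewards could produce.

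## 1 Introduction

Imitating an imperfect expert helps early in training and hurts later, so the imitation loss is commonly annealed. SIO (Snyder et al., 2026) offers a way around the schedule. A selector, trained on returns, decides at each state whether an expert or the student acts. The student clones the expert actions that are executed and runs reinforcement learning on its own. A student that has overtaken the experts should be selected more often, and should therefore clone less.

Two effects compete here. The selector drops an expert at a rate proportional to the student's lead, while cloning shrinks that lead. If the lead decays quickly enough, the selector moves only a finite distance and the expert stays forever.

Existing results do not decide this competition. The student guarantee of Snyder et al. (2026) multiplies the cloning weight by the student's selection probability and by $t^{-\zeta}$, so cloning vanishes whatever the selector does. Their main experiments use $\beta=1$. For a related single-expert method, Affinita et al. (2026) note that the expert's share stops moving once the learner matches it, and they add a charge for using the expert. To our knowledge, neither convergence nor the quality of the limit was known for fixed-weight SIO.

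Our contributions are:

- **Convergence.** With any fixed $\beta>0$, the student's value converges, its regret to the best stitching is bounded, and its limiting loss is at most about $\beta K|\mathcal A|$ (Theorem 1). We need no value gap, concentrability, or determinism.
- **The exact price.** The loss $\beta K|\mathcal A|$ is attained asymptotically from the uniform initialization (Theorem 3). With $\beta=1$ and five experts, the student can converge to the worst policy of a two-armed bandit.
- **When cloning stops.** The selector keeps an expert only if every action that expert can play has zero limiting advantage. Hence any amount of uniform noise in the experts makes the limit exactly optimal (Theorem 2). We give the resulting regret rate and a matching lower bound (Theorem 4).

## 2 Preliminaries

**Notation.** We write $[K]=\{1,\dots,K\}$, $x_\pm=\max\{\pm x,0\}$, and $\mathrm{KL}$ for relative entropy.

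**Environment.** The MDP has finite state and action sets $\mathcal S,\mathcal A$ with $|\mathcal A|\ge2$, rewards in $[0,1]$, and discount $\gamma\in[0,1)$. Let $H=1/(1-\gamma)$. The functions $V^\pi,Q^\pi,A^\pi$ are the usual values and advantage, and $J(\pi)=(1-\gamma)\mathbb E_{s\sim d_0}V^\pi(s)\in[0,1]$. Optimal values carry a star. With $d_s^\pi$ the normalized discounted occupancy from $s$, the performance difference lemma (Kakade & Langford, 2002) states
$$V^\pi(s)-V^\mu(s)=H\sum_{s'}d^\pi_s(s')\,\langle\pi(\cdot|s'),A^\mu(s',\cdot)\rangle.\tag{1}$$
Let $\bar d_s(s')=\sup_\pi d_s^\pi(s')$, over possibly non-stationary policies, and $\kappa=\max_s\sum_{s'}\bar d_s(s')$. This is a version of coverability (Xie et al., 2023). It always satisfies $1\le\kappa\le|\mathcal S|$.

**Experts.** The experts $\pi^{(1)},\dots,\pi^{(K)}$ are arbitrary stationary policies. Let $\theta$ be the smallest nonzero value of $\pi^{(k)}(a|s)$, so $\theta=1$ for deterministic experts. A *stitching* follows one expert $k(s)$ at each state $s$. The best return of a stitching is $J^{\rm st}$. We abbreviate $n=K|\mathcal A|$.

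### 2.1 Population SIO

We study Algorithm 2 of Snyder et al. (2026) with $\beta_t(s)\equiv\beta>0$, in the statewise form used in their proofs. We suppress the state when it is fixed and write $e_k=\pi^{(k)}(\cdot|s)$.

The selector $p_t$ is a distribution on $[K+1]$, and it picks the student $\pi_t$ with probability $q_t=p_t(K+1)$. The behavior policy is $\mu_t=\sum_{k\le K}p_t(k)e_k+q_t\pi_t$, with values $V_t,Q_t,A_t$. Put $\hat A_t(k)=\langle e_k,A_t\rangle$ for $k\le K$ and $\hat A_t(K+1)=\langle\pi_t,A_t\rangle$. Starting from uniform $p_1$ and $\pi_1$, every state is updated by
$$p_{t+1}(k)=p_t(k)e^{\eta\hat A_t(k)}/Z_t,\tag{2}$$
$$\pi_{t+1}=\operatorname*{argmax}_\pi\Big\{q_t\big(\langle\pi,A_t\rangle-\eta^{-1}\mathrm{KL}(\pi\|\pi_t)\big)+\beta\sum_{k\le K}p_t(k)\langle e_k,\log\pi\rangle\Big\},\tag{3}$$
where $Z_t$ normalizes. The *odds against the student* are
$$z_t=(1-q_t)/q_t.$$
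Relative to the reward term, cloning has weight $\beta z_t$. Thus cloning stops at a state exactly when $z_t\to0$ there.

### 2.2 Annealed SIO

Snyder et al. (2026) prove that the behavior policy has $O(\sqrt T)$ regret to every stitching, for any student update. For the student, they take $\beta_t=q_tt^{-\zeta}$ and assume deterministic experts, a value gap, and concentrability. After tuning $\eta$, their bound on the regret to the optimum is $O(T^{3/4+\zeta/2})$.

Under that schedule the relative cloning weight is at most $t^{-\zeta}$. With fixed $\beta$ it is $\beta z_t$, and it is not even clear that this stays bounded. A student that falls behind is selected less, which further weakens its reward term.

## 3 Proposed Potential: Worst-Case Odds

**Anticipating future rewards.** The odds $z_t$ can rise or fall, so we track how large they could become. For a selector $p$ and student $\pi$, define
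$$e^{\Psi}=\sup_{f\in\mathbb R^{\mathcal A}}\frac{\sum_{k\le K}p(k)\,e^{\langle e_k,f\rangle}}{q\,\langle\pi,e^f\rangle}.$$
With small steps and no cloning, the ratio is the value that $z$ would reach after cumulative scaled rewards $f$.

**Separating odds from mismatch.** Let $w(k)=p(k)/(1-q)$. For a distribution $\rho$ on $[K]$, let $e_\rho=\sum_k\rho(k)e_k$. By duality (Lemma 6), $\Psi=\log z+G(w,\pi)$, where
$$G(w,\pi)=\max_\rho\big\{\mathrm{KL}(e_\rho\|\pi)-\mathrm{KL}(\rho\|w)\big\}\ \ge\ \mathrm{KL}(e_w\|\pi).\tag{4}$$
At initialization $z=K$ and $G\le\log|\mathcal A|$, so $e^\Psi\le n$.

**Intuition.** In the small-step limit, rewards only translate $f$ and leave $\Psi$ unchanged. Cloning decreases $\Psi$ at rate at least $\beta z(e^G-1)$. The odds should therefore never exceed $n$, and cloning should be unable to suppress an action whose advantage exceeds $\beta n$.

For the actual iteration, we pair $p_t$ with $\pi_{t+1}$ and add a small correction. The resulting potential can increase only when some $Q$-value decreases. Decreases in value are in turn paid for by the potential, and this loop closes at a constant step size.

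## 4 Theoretical Analysis

Define
$$\Lambda=4+\log n+4\log\frac1\theta,\qquad \eta_0=\frac1{16\kappa H(\beta+H)\Lambda},\qquad \bar z=n\,e^{\eta/\eta_0},\qquad B=\frac\Lambda\eta+\frac{2\kappa}{\beta\eta\eta_0}.$$
None of these depends on the number of iterations. Throughout this section, $0<\eta\le\eta_0$.

**The limit of the student policy.** The first result holds for all experts.

**Theorem 1.** *For all $t$ and $s$, $z_t(s)\le\bar z$. The values $V^{\mu_t}$ and $V^{\pi_t}$ converge to a common limit $V_\infty$. For every $T$,*
$$\sum_{t=1}^T\big(J^{\rm st}-J(\pi_t)\big)\le B,\qquad\quad \sum_{t=1}^T\big(J^\star-J(\pi_t)\big)\le\beta\bar zT+B+\frac{2n}{\eta_0}.$$
*In particular,*
$$\lim_{t\to\infty}J(\pi_t)\ \ge\ \max\big\{J^{\rm st},\ J^\star-e^{\eta/\eta_0}\beta K|\mathcal A|\big\}.$$

The proof is in Sections B.1 and B.2. Annealing is thus unnecessary for transferring the best stitching to the student. Section 5 shows that the loss relative to the optimum is real.

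**The experts that the selector keeps.** Say that expert $k$ is *kept* at $s$ if $\limsup_tp_t(k|s)>0$. Let $A_\infty=\lim_tA_t$, which exists by Theorem 1.

**Theorem 2.**

*(a) If expert $k$ is kept at $s$, then $A_\infty(s,a)=0$ whenever $\pi^{(k)}(a|s)>0$. If no expert is kept at $s$, then $A_\infty(s,a)\le0$ for all $a$.*

*(b) If at every state each expert gives positive probability to some optimal action, then $V_\infty=V^\star$.*

*(c) If every state $s$ has an optimal action $a^\star(s)$ that all experts play with probability at least $\alpha>0$, then for every $T$,*
$$\sum_{t=1}^T\big(J^\star-J(\pi_t)\big)\le\sqrt{\frac{2\beta\bar z\Lambda T}{\eta\alpha}}+B+\frac{2n}{\eta_0}.$$

The proof is in Section B.3. By part (a), an expert survives only if all the actions it plays are tied in the limit. A deterministic expert meets this condition automatically.

This gives a remedy that needs only sampling access to the experts. With probability $\alpha|\mathcal A|\le 1$, replace each expert's answer by a uniform action. For every fixed $\beta$, the student's value then converges to $V^\star$, with no bias from the noise. By part (a), cloning stops at every state that has a suboptimal action.

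## 5 Hard Instances

All instances use the uniform initialization. The proofs are in Section B.4. Let $\mathsf{Bandit}(\Delta,\alpha)$, with $0<\Delta\le1$, be the one-state MDP in which action $0$ pays $1-\Delta$, action $1$ pays $1$, and each expert plays action $1$ with probability $\alpha$.

**Deterministic experts trap the student.**

**Theorem 3.**

*(a) In $\mathsf{Bandit}(\Delta,0)$, suppose $\eta\Delta\le1/5$ and $\beta K\ge5\Delta$. Then $z_t\ge2\Delta/\beta$ and $\pi_t(1)\le e^{-\eta\Delta(t-1)}$ for all $t$.*

*(b) Fix $K\ge1$, $|\mathcal A|\ge2$, $\gamma\in[0,1)$ and $\eta>0$, and let $\sigma=\max\{1/9,\exp(-3n^{-\gamma/2})\}$. For every sufficiently small $\beta>0$, there is a three-state MDP with deterministic experts in which*
$$J^\star-\lim_{t\to\infty}J(\pi_t)=(1-\gamma)\,\sigma\,\beta K|\mathcal A|.$$

In part (a), the student is strictly better than every expert at every iteration, yet the cloning never stops. With $\beta=\Delta=1$ and $K=5$, its return falls from $1/2$ to $0$. Without cloning it would rise to $1$.

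In part (b), the choice $\gamma=2\log\log n/\log n$ gives $(1-\gamma)\sigma=1-O(\log\log n/\log n)$. The ratio of this loss to the bound of Theorem 1 therefore tends to $1$ as we let $\beta\to0$, then $\eta\to0$, then $n\to\infty$. Thus $\beta K|\mathcal A|$ is the worst-case price, including its constant.

**Stochastic experts delay the student.**

**Theorem 4.** *In $\mathsf{Bandit}(\Delta,\alpha)$, suppose $0<\alpha\le1/2$, $\eta\Delta\le1/5$ and $\beta K\ge8\Delta$. Then for all $T\le\beta K/(8\eta\alpha\Delta^2)$,*
$$\sum_{t=1}^T\big(J^\star-J(\pi_t)\big)\ge(1-\alpha)\Delta T-\frac1\eta.$$

For large $T$ we may take $\Delta=\sqrt{\beta K/(8\eta\alpha T)}$. The regret is then at least $\sqrt{\beta KT/(32\eta\alpha)}-1/\eta$. For two actions, this matches the leading term of Theorem 2(c) in $\beta,K,T,\eta$ and $\alpha$, up to a factor $O(\sqrt\Lambda)$.

## 6 Discussion and limitations

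**Limitations.** We analyze exact tabular updates. Practical SIO also uses sampling, clipping, normalized advantages, and optionally a floor on the student's selection probability, so our numerical thresholds do not transfer to it directly. We prove convergence of values, not of the policies themselves. We do not know whether the values converge at every step size, and we do not claim that $\eta_0$ or $B$ is optimal.

**Future algorithms.** Snyder et al. (2026) also test a variant that clones only actions of positive advantage. Its population version would avoid the trap of Theorem 3(a), where the expert's action always has negative advantage. Whether it reaches the optimum in every MDP remains open.

# Supplementary Materials

## A Related Work

**Learned handover.** The qualitative observation that imitation can stall a learned gate is due to Affinita et al. (2026), who use a state-independent gate and one expert. For SIO, Theorem 3 shows that the stall is reached from the uniform initialization, and Theorems 1 and 2 bound its cost and identify the experts that can cause it. Cheng et al. (2020) and Liu et al. (2024) learn from several experts through value estimates, without a cloning loss. Czarnecki et al. (2019) show that distillation combined with rewards can cycle under parameter sharing.

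**Bounded regret from monotonicity.** Agarwal et al. (2021, Section 5.3) bound the log-normalizers of natural policy gradient by its increases in value. Jonckheere et al. (2025) extend this argument and apply it to mixtures of fixed experts, with no student. We use the same device in Lemma 3. Cloning destroys the monotone improvement it relies on, and our potential controls the resulting decreases.

**Duality.** The equality of the two forms of $\Psi$ is an instance of the entropic duality for Brascamp–Lieb inequalities (Carlen & Cordero-Erausquin, 2009; Liu et al., 2016). We have not seen this quantity used as a potential for coupled selection and imitation.

## B Omitted Proofs

The proof of Theorem 1 has three steps.

1. The potential falls unless a $Q$-value has fallen (Lemma 1).
2. A fall in value is at most a small multiple of the potential's dissipation (Lemma 2).
3. Both are therefore summable (Lemma 3), which bounds the cumulative advantages (Lemma 4).

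Sections B.1–B.3 assume $\eta\le\eta_0$, so that $\eta H,\eta\beta\le1/64$.

### B.1 The Potential

Fix a state. Let $w_t(k)=p_t(k)/(1-q_t)$, and set
$$\bar\mu_t=e_{w_t},\qquad c_t=\eta\beta z_t,\qquad g_t=\bar\mu_t/\pi_{t+1},\qquad\delta_t=\mathrm{KL}(\pi_{t+1}\|\pi_t).$$
By (2), for $k\le K$,
$$z_{t+1}w_{t+1}(k)=z_tw_t(k)\exp\big(\eta\langle e_k-\pi_t,Q_t\rangle\big).\tag{5}$$
Since $Q_t\in[0,H]$, we have $|\log(q_{t+1}/q_t)|\le\eta H$. Since $\langle p_t,\hat A_t\rangle=0$, we have $\log Z_t=\mathrm{KL}(p_t\|p_{t+1})\ge0$.

Update (3) maximizes $\eta\langle\pi,Q_t\rangle-\mathrm{KL}(\pi\|\pi_t)+c_t\langle\bar\mu_t,\log\pi\rangle$. This is strictly concave, and its maximizer has full support because entropy has infinite slope at the boundary. Averaging the stationarity condition under $\pi_{t+1}$ identifies the Lagrange multiplier and gives
$$\log\frac{\pi_{t+1}}{\pi_t}=h_t+b_t,\qquad h_t=\eta\big(Q_t-\langle\pi_{t+1},Q_t\rangle\big)+\delta_t,\qquad b_t=c_t(g_t-1).\tag{6}$$
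Equations (5) and (6) hold for every $\eta>0$.

Set $p_0=p_1$, $\pi_0=\pi_1$ and $Q_0=0$, so that (5) also holds at $t=0$. For $t\ge0$, define
$$G_t=G(w_t,\pi_{t+1}),\qquad\Phi_t=\log z_t+G_t+\eta\big(2H-\langle\pi_t+\pi_{t+1},Q_t\rangle\big).$$
Then $z_t\le e^{\Phi_t}$ and $\Phi_0\le\log n+2\eta H$. For $t\ge1$, define
$$D_t=c_t(e^{G_t}-1),\qquad\varepsilon_t=2\eta\max_a\big(Q_{t-1}(a)-Q_t(a)\big)_+.$$
Note that $D_t\ge c_tG_t\ge0$ and $\varepsilon_1=0$.

**Lemma 1** (Descent). *For $t\ge1$, $\ \Phi_t-\Phi_{t-1}\le-D_t-\delta_t+\varepsilon_t$.*

*Proof.* Write
$$\Psi_t:=\log z_t+G_t=\max_\rho\Big\{\mathrm{KL}(e_\rho\|\pi_{t+1})+\sum_k\rho(k)\log\frac{z_tw_t(k)}{\rho(k)}\Big\}.$$
Take the maximizer $\rho$ at time $t$ and use it as a candidate at time $t-1$. By (5) and (6),
$$\Psi_t-\Psi_{t-1}\le-\eta\langle e_\rho-\pi_{t+1},Q_t\rangle-\delta_t-c_t\big(\langle e_\rho,g_t\rangle-1\big)+\eta\langle e_\rho-\pi_{t-1},Q_{t-1}\rangle.$$
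Lemma 6(ii) gives $\langle e_\rho,g_t\rangle\ge e^{G_t}$. Adding the change in the last term of $\Phi_t$ yields
$$\Phi_t-\Phi_{t-1}\le-D_t-\delta_t+\eta\langle e_\rho+\pi_t,\,Q_{t-1}-Q_t\rangle.\qquad\square$$

Because $\Phi_t$ may tend to $-\infty$, we pass to a nonnegative convex function of it. For $x\in\mathbb R$, let
$$v(x)=\frac{x_-}2,\qquad M(x)=e^{2+v(x)},\qquad\omega(x)=\max\Big\{e^{-v(x)},\frac{2\theta}{M(x)^\theta-1}\Big\},\qquad\Omega(x)=\int_{-\infty}^x\omega.$$
The function $\omega$ is positive, nondecreasing, and at most $1$, so $\Omega$ is nonnegative and convex. Bounding the maximum by a sum and using $1-e^{-2\theta}\ge\theta(1-e^{-2})$,
$$\Omega(0)\le2-4\log(1-e^{-2\theta})\le2.6+4\log(1/\theta).$$
Hence $\Omega(\Phi_0)\le\Lambda-1$. Define the weighted dissipation
$$X_t=\omega(\Phi_t)(D_t+\delta_t).$$

Next let $u_t(a)=(\pi_{t+1}(a)-\pi_t(a))h_t(a)$ and $U_t^\pm=\sum_a(u_t(a))_\pm$. Then
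$$U_t:=U_t^+-U_t^-=\eta\langle\pi_{t+1}-\pi_t,Q_t\rangle.$$
With $M=M(\Phi_t)$, define
$$N_t=c_t\delta_t+\frac14\sum_{a:\,g_t(a)\le M}\pi_{t+1}(a)b_t(a)^2+\eta Hc_t\,\bar\mu_t(g_t>M).$$
The *improvement* and the *loss* are the nonnegative quantities
$$I_t=\log Z_t+q_{t+1}U_t^+,\qquad L_t=q_{t+1}N_t.$$

**Lemma 2** (One step). *For $t\ge1$,*
$$\eta\langle\mu_{t+1},A_t\rangle\ge I_t-L_t,\qquad L_t\le4\eta(\beta+H)X_t,\qquad-\eta^2\beta\langle\pi_{t+1},A_t\rangle\le3(I_t+L_t).$$

*Proof.* By (2),
$$\eta\langle\mu_{t+1},A_t\rangle=\eta\langle p_{t+1},\hat A_t\rangle+q_{t+1}U_t=\mathrm{KL}(p_{t+1}\|p_t)+\log Z_t+q_{t+1}U_t.$$
Lemma 7 gives $U_t^-\le N_t$, which proves the first claim.

For the second, evaluate $v$ and $M$ at $\Phi_t$. Then $q_tc_t=\eta\beta(1-q_t)\le\eta\beta\min\{1,z_t\}\le\eta\beta e^{-2v}$. By Lemma 6(iii) and (iv),
$$q_tN_t\le\eta\beta e^{-2v}\Big(\delta_t+\frac M2D_t\Big)+\frac{4\theta\eta H}{M^\theta-1}D_t\le\frac{e^2}2\,\eta(\beta+H)X_t.$$
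The claim follows because $q_{t+1}\le e^{1/64}q_t$ and $e^{2+1/64}/2<4$.

For the third, expand $-\langle\pi_{t+1},A_t\rangle=\langle\mu_t-\pi_{t+1},Q_t\rangle$ and apply both parts of Lemma 7:
$$-\eta^2\beta\langle\pi_{t+1},A_t\rangle=q_t\big(\eta c_t\langle\bar\mu_t-\pi_{t+1},Q_t\rangle-\eta\beta U_t\big)\le q_t\big(2U_t^++N_t+\eta\beta N_t\big).$$
Now use $\eta\beta\le1$ and $q_t\le e^{1/64}q_{t+1}$. $\square$

**Lemma 3** (Summability). *At every state, $z_t\le\bar z$ for all $t$, the sequence $V_t$ converges, and*
$$\sum_{t\ge1}X_t\le\Lambda,\qquad\sum_{t\ge1}L_t\le\frac{\eta}{4\kappa H\eta_0},\qquad\sum_{t\ge1}I_t\le\frac\eta{3\eta_0}.$$

*Proof.* Let $E_T=\max_s\sum_{t\le T}\varepsilon_t(s)$. By convexity and Lemma 1,
$$\Omega(\Phi_t)-\Omega(\Phi_{t-1})\le\omega(\Phi_t)(\Phi_t-\Phi_{t-1})\le-X_t+\varepsilon_t.$$
So $\sum_{t\le T}X_t\le\Lambda-1+E_T$ at every state.

Consider a trajectory $s_0=s,s_1,\dots$ that first takes action $a$ and then follows $\mu_{t+1}$. By (1) and Lemma 2,
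$$\eta(Q_t-Q_{t+1})(s,a)\le\mathbb E\sum_{i\ge1}\gamma^iL_t(s_i)\le H\sum_{s'}\bar d_s(s')L_t(s').$$
Summing over $t$ and using the bound on $L_t$ gives
$$E_T\le8\kappa H\eta(\beta+H)(\Lambda-1+E_T)=\frac\eta{\eta_0}\cdot\frac{\Lambda-1+E_T}{2\Lambda}.$$
Since $\eta\le\eta_0$, this implies $E_T\le1$. Substituting back gives $E_T\le\eta/(2\eta_0)$. The bounds on $\sum X_t$ and $\sum L_t$ follow. Lemma 1 then gives
$$\log z_t\le\Phi_t\le\log n+2\eta H+\frac\eta{2\eta_0}\le\log\bar z.$$

Finally, (1), Lemma 2 and $Hd_s^{\mu_{t+1}}(s)\ge1$ imply
$$\eta\big(V_{t+1}(s)-V_t(s)\big)\ge I_t(s)-H\sum_{s'}\bar d_s(s')L_t(s').$$
The subtracted terms sum to at most $\eta/(4\eta_0)$. The bounded sequence $V_t(s)$ therefore has summable decreases, so it converges. Also $\sum_tI_t(s)\le\eta H+\eta/(4\eta_0)\le\eta/(3\eta_0)$. $\square$

### B.2 The Limit of the Student Policy

**Lemma 4** (Cumulative advantages). *At every state, for all $T$, $k\le K$ and $a$,*
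$$\sum_{t\le T}\langle e_k,A_t\rangle\le\frac{\Lambda-1}\eta,\qquad\sum_{t\le T}A_t(a)\le\frac{\Lambda-1}\eta+\frac{2n}{\eta_0}+\beta\sum_{t\le T}z_t\big(1-g_t(a)\big)_+.$$

*Proof.* By (2), $\eta\hat A_t(k)=\log(p_{t+1}(k)/p_t(k))+\log Z_t$. The sum over $t$ is at most $\log(K+1)+1/3\le\Lambda-1$.

Combining the same identity for $k=K+1$ with (6) gives
$$\eta A_t(a)=\log\frac{q_{t+1}\pi_{t+1}(a)}{q_t\pi_t(a)}+\log Z_t+U_t-\delta_t+c_t\big(1-g_t(a)\big).$$
The first term telescopes to at most $\log((K+1)|\mathcal A|)\le\Lambda-1$. Moreover $\log Z_t+U_t\le I_t/q_{t+1}\le(1+\bar z)I_t$. By Lemma 3, these terms sum to at most $(1+en)\eta/(3\eta_0)\le2n\eta/\eta_0$. $\square$

*Proof of Theorem 1.* Lemma 3 bounds $z_t$ and shows that $V_t$ converges. It also gives $\mathrm{KL}(p_t\|p_{t+1})=\log Z_t\to0$. Since $q_t\ge1/(1+\bar z)$, Pinsker's inequality yields $q_{t+1}/q_t\to1$. Thus
$$\eta\langle\pi_t,A_t\rangle=\log(q_{t+1}/q_t)+\log Z_t\to0$$
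at every state. By (1), $V^{\pi_t}-V_t\to0$.

By Lemmas 2 and 3, $\sum_t\langle\pi_{t+1},A_t\rangle_-\le2/(\beta\eta\eta_0)$ at every state. Applying (1) and bounding occupancies by $\bar d$ gives
$$\sum_{t\ge1}\big(J(\mu_t)-J(\pi_{t+1})\big)_+\le\frac{2\kappa}{\beta\eta\eta_0}.$$
For any comparator $\mu$, we have $J(\mu)-J(\pi_1)\le1\le1/\eta$. With $d^\mu$ its occupancy from $d_0$, another use of (1) gives
$$\sum_{t\le T}\big(J(\mu)-J(\pi_t)\big)\le\frac1\eta+\frac{2\kappa}{\beta\eta\eta_0}+\mathbb E_{s\sim d^\mu}\sum_{t<T}\langle\mu(\cdot|s),A_t(s,\cdot)\rangle.\tag{7}$$
For the best stitching, apply the first bound of Lemma 4. For an optimal policy, apply the second, using $z_t(1-g_t(a))_+\le\bar z$. Dividing by $T$ gives the bound on the limit. $\square$

### B.3 The Experts That the Selector Keeps

*Proof of Theorem 2.* (a) If no expert is kept, then $z_t\to0$. Dividing the second bound of Lemma 4 by $T$ gives $A_\infty(a)\le0$.

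Now suppose $p_t(k)\ge p_*>0$ along a subsequence, and restrict to that subsequence. Then $z_t\ge p_*$, so $c_t$ and $\omega(\Phi_t)$ are bounded away from zero. Since $X_t\to0$, we get $G_t\to0$ and $\delta_t\to0$. By (4) and Pinsker's inequality, the distributions $\bar\mu_t,\pi_{t+1},\pi_t$, and hence $\mu_t$, differ by $o(1)$.

If $e_k(a)>0$, then $\bar\mu_t(a)\ge p_*\theta$. Therefore $g_t(a)\to1$ and $\pi_{t+1}(a)/\pi_t(a)\to1$. As $c_t$ is bounded, (6) forces $h_t(a)\to0$. Since $h_t(a)=\eta A_t(a)+o(1)$, we conclude that $A_\infty(a)=0$.

(b) In both cases of (a), the state has an optimal action $a^\star(s)$ with $A_\infty(s,a^\star(s))\le0$. The policy $a^\star$ is optimal. Comparing it with $\mu_t$ in (1) and letting $t\to\infty$ gives $V^\star\le V_\infty$.

(c) If $g_t(a^\star)\le1$, then $\pi_{t+1}(a^\star)\ge\bar\mu_t(a^\star)\ge\alpha$. So Lemma 6(iii) with $M=1$ gives $(1-g_t(a^\star))_+^2\le2G_t/\alpha$. Also $z_t\le\min\{\bar z,e^{\Phi_t}\}\le\bar z\,\omega(\Phi_t)$, and hence
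$$\beta^2z_t^2G_t\le\beta z_tD_t/\eta\le\beta\bar zX_t/\eta.$$
By Cauchy–Schwarz and Lemma 3,
$$\beta\sum_{t\le T}z_t\big(1-g_t(a^\star)\big)_+\le\sqrt{\frac{2\beta\bar z\Lambda T}{\eta\alpha}}.$$
Insert this into Lemma 4 and (7). $\square$

### B.4 The Hard Instances

**Lemma 5** (Trap). *Let $\eta,\Delta,\lambda>0$. Consider a state at which all experts always play action $0$, and $Q_t(a)\le Q_t(0)+\Delta$ for all $t$ and $a$. Let $r_t=(1-\pi_t(0))/\pi_t(0)$. Suppose that at some time $\tau$,*
$$\beta z_\tau\ge(1+\lambda)\Delta\,e^{\eta\Delta}(1+r_\tau)^{1/\lambda}.\tag{8}$$
*Then $\beta z_t\ge(1+\lambda)\Delta$ and $r_t\le r_\tau e^{-\lambda\eta\Delta(t-\tau)}$ for all $t\ge\tau$.*

*Proof.* Here $g_t(0)\ge1$ and $g_t(a)=0$ for $a\ne0$. By (6) and (5),
$$r_{t+1}\le r_te^{\eta(\Delta-\beta z_t)},\qquad\log\frac{z_t}{z_{t+1}}\le\eta\Delta\frac{r_t}{1+r_t}.$$
Suppose the bound on $z$ holds at times $\tau,\dots,t$. The first inequality gives the bound on $r$ through time $t+1$. Summing the second and comparing with an integral gives
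$$\log\frac{z_\tau}{z_{t+1}}\le\eta\Delta\sum_{j\ge0}\frac{r_\tau e^{-\lambda\eta\Delta j}}{1+r_\tau e^{-\lambda\eta\Delta j}}\le\eta\Delta+\frac{\log(1+r_\tau)}\lambda.$$
By (8), the bound on $z$ holds at time $t+1$. $\square$

*Proof of Theorem 3.* (a) Apply Lemma 5 with $\tau=\lambda=1$. We have $z_1=K$, $r_1=1$ and $4e^{1/5}<5$.

(b) *The instance.* Let $\Delta=\sigma\beta n\le1$. The states are $s_0,s_1,s_2$, the start is $s_0$, and all experts always play action $0$.

- At $s_0$, action $0$ pays $1-\Delta$, action $1$ pays $1$, and the others pay $0$. Action $1$ leads to $s_1$, and all other actions lead to $s_2$.
- At $s_1$, action $1$ pays $1$ and the others pay $0$. All actions lead to $s_2$.
- The state $s_2$ is absorbing and always pays $1$.

Thus $J^\star=1$. With $m_t=1-\mu_t(1|s_1)$, we have $A_t(s_1,1)=m_t$ and
$$Q_t(s_0,0)=H-\Delta,\qquad Q_t(s_0,1)=H-\gamma m_t,\qquad Q_t(s_0,a)=H-1\quad(a\ne0,1).$$
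Lemma 5 applies at $s_0$. If (8) holds at some time, then $\pi_t(0|s_0)\to1$ and $J(\pi_t)\to1-(1-\gamma)\Delta$, as claimed.

*The run with $\beta=\Delta=0$.* Now $\pi_{t+1}\propto\pi_te^{\eta Q_t}$, and Jensen's inequality gives
$$\log\frac{\pi_{t+1}(a)}{\pi_t(a)}\le\eta\big(A_t(a)-\langle\pi_t,A_t\rangle\big).\tag{9}$$
At $s_0$, the right side for $a=0$ equals $\log(z_{t+1}/z_t)$. Since $z_1/\pi_1(0)=n$, we get $z_t\ge n\pi_t(0)=n/(1+r_t)$.

At $s_1$, we have $1-m_t=q_t\pi_t(1)$ and $\log(q_{t+1}/q_t)\le\eta\langle\pi_t,A_t\rangle$. Adding (9) gives
$$\log\frac{1-m_{t+1}}{1-m_t}\le\eta m_t.$$
Either $\sum_tm_t=\infty$ or $m_t\to0$. As $1-m_1\le1/n$, both cases give $\eta\sum_tm_t\ge\log n$.

Back at $s_0$, we have $\pi_t(1)/\pi_t(0)=\exp(-\eta\gamma\sum_{j<t}m_j)$, and $\pi_t(a)/\pi_t(0)\to0$ for $a\ne0,1$. Hence $\lim_tr_t\le r:=n^{-\gamma}\le1$.

There is a $\lambda>0$ with $\sigma(1+\lambda)(1+r)^{1+1/\lambda}<1$. For $\sigma=1/9$ take $\lambda=1$. For $\sigma=e^{-3\sqrt r}$ take $\lambda=\sqrt r$ and use $1+x<e^x$. Therefore, at some finite time $\tau$,
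$$z_\tau>(1+\lambda)\,\sigma n\,(1+r_\tau)^{1/\lambda}.\tag{10}$$

*Small positive $\beta$.* The first $\tau$ iterates are continuous in $\beta$ at $0$. Indeed, by induction on $t$, the concave objective in (3) converges locally uniformly on the open simplex to the objective for $\beta=0$. The latter has a unique maximizer, which is interior, so the maximizers converge. The strict inequality (10) thus persists for small $\beta$, even with an extra factor $e^{\eta\Delta}$ on the right. Multiplying by $\beta$ gives (8). $\square$

*Proof of Theorem 4.* Let $x_t=\pi_t(1)$ and $\ell_t=\log(x_t/(1-x_t))$. By (6) and (5),
$$\ell_{t+1}-\ell_t=\eta\Delta-c_t\frac{x_{t+1}-\alpha}{x_{t+1}(1-x_{t+1})},\qquad\log\frac{z_t}{z_{t+1}}=\eta\Delta(x_t-\alpha).$$
If $x_{t+1}<\alpha\le x_t$, the two sides of the first equation have opposite signs. So $x_t\ge\alpha$ for all $t$. The function $F(\ell)=\log(1+e^\ell)$ is convex with $F'(\ell_t)=x_t$, which gives
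$$F(\ell_{t+1})-F(\ell_t)\le x_{t+1}(\ell_{t+1}-\ell_t)\le\eta\Delta\alpha-(c_t-\eta\Delta)(x_{t+1}-\alpha).$$

Suppose that $z_t\ge K/2$ for all $t\le\tau$, where $\tau\le T$. Then $c_t-\eta\Delta\ge3\eta\beta K/8$ for these $t$. Summing, with $F\ge0$ and $F(\ell_1)=\log2$, we obtain
$$\log\frac K{z_{\tau+1}}=\eta\Delta\sum_{t\le\tau}(x_t-\alpha)\le\frac{\eta\Delta}2+\frac{8\Delta(\log2+\eta\Delta\alpha T)}{3\beta K}\le\frac1{10}+\frac{\log2}3+\frac13<\log2.$$
Thus $z_{\tau+1}\ge K/2$. Since $z_1=K$, induction shows that the display holds for $\tau=T$. The theorem follows from $J^\star-J(\pi_t)=\Delta(1-\alpha)-\Delta(x_t-\alpha)$. $\square$

### B.5 Auxiliary Lemmas

**Lemma 6** (Properties of the mismatch). *Let $w$ and $\pi$ have full support. Put $\bar\mu=e_w$, $g=\bar\mu/\pi$ and $G=G(w,\pi)$.*

*(i) $G=\sup_f\{\log\sum_kw(k)e^{\langle e_k,f\rangle}-\log\langle\pi,e^f\rangle\}$.*

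*(ii) $G\ge\mathrm{KL}(\bar\mu\|\pi)$, and every maximizer $\rho$ in (4) satisfies $\langle e_\rho,g\rangle\ge e^G$.*

*(iii) For $M\ge1$, $\ \sum_{a:\,g(a)\le M}\pi(a)(g(a)-1)^2\le2MG$.*

*(iv) For $M\ge e^2$, $\ \bar\mu(g>M)\le4\theta(e^G-1)/(M^\theta-1)$.*

*Proof.* (i) Substitute $\mathrm{KL}(e_\rho\|\pi)=\sup_f\{\langle e_\rho,f\rangle-\log\langle\pi,e^f\rangle\}$ into (4). Exchange the suprema and maximize over $\rho$ by the Gibbs variational formula.

(ii) Taking $\rho=w$ gives the first claim. For a maximizer $\rho$, Jensen's inequality and data processing give
$$\log\langle e_\rho,g\rangle\ge\mathrm{KL}(e_\rho\|\pi)-\mathrm{KL}(e_\rho\|e_w)\ge\mathrm{KL}(e_\rho\|\pi)-\mathrm{KL}(\rho\|w)=G.$$

(iii) We have $\mathrm{KL}(\bar\mu\|\pi)=\sum_a\pi(a)\psi(g(a))$, where $\psi(x)=x\log x-x+1\ge0$. Since $\psi(1)=\psi'(1)=0$ and $\psi''(x)=1/x$, we have $\psi(x)\ge(x-1)^2/(2M)$ on $[0,M]$.

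(iv) Let $E=\{g>M\}$, $x=\bar\mu(E)$ and $\phi=(M^\theta-1)/\theta\ge2$. Each $e_k(E)$ is either $0$ or at least $\theta$, and $y\mapsto(M^y-1)/y$ is increasing. So $M^{e_k(E)}\ge1+\phi\,e_k(E)$. Also $M\pi(E)\le x$. Taking $f=(\log M)\mathbf 1_E$ in (i) gives
$$e^G-1\ge\frac{1+\phi x}{1+x}-1=\frac{(\phi-1)x}{1+x}\ge\frac{\phi x}4.\qquad\square$$

**Lemma 7** (Reward against cloning). *In the notation of Section B.1, if $\eta H\le1/4$, then*
$$U_t^-\le N_t\qquad\text{and}\qquad\eta c_t\langle\bar\mu_t-\pi_{t+1},Q_t\rangle\le2U_t^++N_t.$$

*Proof.* Drop the index $t$, and write $\pi=\pi_{t+1}$ and $y=h+b$. By (6), coordinatewise,
$$u=\pi h(1-e^{-y}),\qquad h\ge-\eta H,\qquad b\ge-c,\qquad\pi b\le c\bar\mu.$$
Also $\delta=\sum_a\pi\,(e^{-y}-1+y)$, and each summand is nonnegative.

For the first inequality, $u<0$ occurs in only two cases.

- If $h<0<y$, then $|h|+y=b$, so $-u\le\pi|h|y\le\pi\min\{b^2/4,\ \eta Hb\}$. Use the first bound when $g\le M$ and the second when $g>M$.
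- If $y<0<h$, then $b<0$, so $g<1$, and $h+|y|=|b|\le c$. Thus
$$-u=\pi h|y|+\pi h(e^{-y}-1+y)\le\pi b^2/4+c\,\pi(e^{-y}-1+y).$$

Summing over actions gives $U^-\le N$.

For the second inequality, let $\tilde h=h-\delta\in[-\eta H,\eta H]$. The left side equals $\sum_a\pi b\tilde h$. Its positive terms fall into three cases.

- If $b<0$ and $\tilde h<0$, then $|\tilde h|\le\delta+h_-$. When $h<0$, we have $e^{-y}-1\ge|y|\ge|b|$. So $\pi b\tilde h\le c\delta\pi+u_+$.
- If $0<b\le1$ and $\tilde h>0$, then $h\ge\tilde h$ and $1-e^{-y}\ge1-e^{-b}\ge b/2$. So $\pi b\tilde h\le2u_+$.
- If $b>1$ and $\tilde h>0$, then $\pi b\tilde h\le\eta H\pi b\le\min\{\pi b^2/4,\ \eta Hc\bar\mu\}$. Again use the first bound when $g\le M$ and the second otherwise.

Summing over actions completes the proof. $\square$
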